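\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ix}{\boldsymbol{x}}
\newcommand{\iH}{\boldsymbol{H}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Optimal Relaxation Term in the Global Optimization $\alpha$BB Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$BB method convexifies a function on a box by subtracting a quadratic term computed from an interval Hessian. We ask which term is best when no functional form is prescribed. For the data used by the scaled Gerschgorin method, we find the term that is smallest at every point of the box simultaneously. It is not separable, it involves logarithms, and it can be evaluated in $O(n^3)$ operations. When the diagonal lower bounds are nonpositive, a closed formula takes $O(n^2)$ operations. The resulting underestimator dominates the $\alpha$BB underestimator for every scaling vector. It can reduce the error of the lower bound by an arbitrarily large factor, and the mean separation distance by a factor approaching $(n+2)/3$. It is also optimal among all constructions that use the function only near the point of evaluation. Finally, we find the optimal term for a class of interval Hessians whose signs are taken into account.
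\end{abstract}

\section{Introduction}

Branch \& bound methods for global optimization discard a box once a lower bound shows that it contains no optimal solution. The lower bound is often obtained by minimizing a convex underestimator, so the amount of branching depends on how tight this underestimator is \cite{Flo2000}.

For general smooth functions, the standard construction is the $\alpha$BB method \cite{AdjDal1998,AndMar1995}. Let $\ix=[\ul{x},\ol{x}]\subseteq\R^n$ be a box with midpoint $x^c$ and radius $r:=\frac12(\ol{x}-\ul{x})>0$, and let $f$ be twice continuously differentiable on $\ix$. Suppose that $\nabla^2f(x)\in\iH$ for all $x\in\ix$, where $\iH$ is the set of symmetric matrices with entries in given intervals $[\ul{h}_{ij},\ol{h}_{ij}]$. The $\alpha$BB underestimator is
\begin{align}\label{abb}
f(x)-\sum_{i=1}^n\alpha_i(\ol{x}_i-x_i)(x_i-\ul{x}_i).
\end{align}
The parameters usually come from the scaled Gerschgorin theorem. Define the point matrix $H$ by
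$$
h_{ii}:=\ul{h}_{ii},\qquad h_{ij}:=-\max\{|\ul{h}_{ij}|,|\ol{h}_{ij}|\}\quad(i\ne j).
$$
For any scaling vector $d>0$, the function \eqref{abb} is convex if
\begin{align}\label{ger}
\alpha_i=\max\bigl\{0,\,-(Hd)_i/(2d_i)\bigr\},\quad i=1,\dots,n.
\end{align}

Much work has gone into tightening \eqref{abb}. Hlad\'{\i}k \cite{Hla2015} studied which $d$ minimizes the maximum separation distance, and gave local improvement methods and optimality conditions. Other ways of computing $\alpha$ appear in \cite{NerAdj2019,SkjWes2014}. For quadratic functions, many vectors $\alpha$ are used at once in \cite{Ans2012,Don2016}. The form of the subtracted term has also been varied: exponential terms were proposed in \cite{AkrFlo2004}, and non-diagonal quadratic terms were studied in \cite{SkjWes2012}. Floudas and Kreinovich \cite{FloKre2007} asked which functional form is optimal. Among separable terms, they singled out the quadratic and exponential ones by invariance arguments. Further methods use more information on $f$, such as Hessian enclosures over sub-boxes \cite{MeyFlo2005}, values at the vertices \cite{Has2018}, or a Lipschitz constant of the Hessian \cite{KumBaj2026}.

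In this paper, we optimize over all relaxation terms. Call a function $\psi:\ix\to\R$ \emph{admissible} for $\iH$ if
\begin{enumerate}[(1)]
\item $\psi\ge0$ on $\ix$,
\item $f-\psi$ is convex on $\ix$ for every $C^2$ function $f$ whose Hessian stays in $\iH$.
\end{enumerate}
We do not require $\psi$ to be separable, smooth or concave. To state the result, put
\begin{align}\label{sigma}
\sigma(\rho):=\inf\Bigl\{\sum_{i=1}^n\alpha_i\rho_i^2;\ \alpha\ge0,\ H+2\diag(\alpha)\succeq0\Bigr\},\quad\rho\ge0.
\end{align}
This is the best maximum separation distance that the scaled Gerschgorin method gives, with the matrix $H$, on a box of radius $\rho$. Let $s_i(x):=\min\{x_i-\ul{x}_i,\ol{x}_i-x_i\}$ be the distance of $x_i$ from the nearer endpoint, and define
\begin{align}\label{psi}
\psi^*(x):=\int_0^1\sigma\bigl(\min\{s(x)/t,\,r\}\bigr)\dd t.
\end{align}
Minima, absolute values and inequalities of vectors are entrywise. We call $\iH$ \emph{centered} if $\ul{h}_{ij}=-\ol{h}_{ij}$ for all $i\neq j$; the diagonal intervals are arbitrary.

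\begin{theorem}\label{thmMain}
The function $\psi^*$ is admissible for $\iH$, concave, and continuously differentiable in the interior of $\ix$. If $\iH$ is centered, then every admissible $\psi$ satisfies $\psi(x)\ge\psi^*(x)$ for all $x\in\ix$.
\end{theorem}

Every $\iH$ can be enlarged to a centered interval matrix without changing $H$. Hence no term computed from the box and $H$, which are the data of \eqref{ger}, can improve on $\psi^*$ at even one point.

When all $\ul{h}_{ii}\le0$, the integral has the closed form
\begin{align}\label{closed}
\psi^*(x)=-\frac12\sum_{i=1}^n h_{ii}(\ol{x}_i-x_i)(x_i-\ul{x}_i)
+\sum_{i<j}|h_{ij}|\,r_ir_j\,L\Bigl(\frac{s_i(x)}{r_i},\frac{s_j(x)}{r_j}\Bigr),
\end{align}
where $L$ is the symmetric function on $[0,1]^2$ given by $L(0,b):=0$ and
$$
L(a,b):=a\Bigl(2-b+\ln\frac ba\Bigr),\quad 0<a\le b\le1.
$$
For an arbitrary diagonal, we evaluate $\psi^*$ by a pivoting algorithm. We also extend the optimality to underestimators that are not of the form $f-\psi$, and quantify the gain over \eqref{abb}. Lastly, Theorem~\ref{thmSigned} gives the least admissible term for a class of non-centered interval matrices.

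Our approach is modeled on Burkholder's method \cite{Bur1984}, in which a least function with prescribed concavity is identified by repeatedly splitting points; see \cite{StoVas2023} for a recent treatment in the plane. We use no results of that theory, and we are not aware of an earlier occurrence of \eqref{psi} or \eqref{closed}.

\section{Computation of the optimal relaxation term}

We first study the function $\sigma$, then prove the two halves of Theorem~\ref{thmMain}, and then turn to its extensions and to the evaluation of $\psi^*$.

A Z-matrix is a matrix with nonpositive off-diagonal entries. We use the following standard facts on a symmetric Z-matrix $M$; see \cite{BerPle1994}.
\begin{enumerate}[(Z1)]
\item If $Mu\ge0$ for some $u>0$, then $M\succeq0$. This is the scaled Gerschgorin theorem.
\item The least eigenvalue of $M$ has a nonnegative eigenvector, which is positive if $M$ is irreducible.
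\item If $M$ is positive definite, then $M^{-1}$ is entrywise nonnegative.
\end{enumerate}
By (Z1), every vector \eqref{ger} is feasible in \eqref{sigma}. Conversely, let $\alpha$ be feasible in \eqref{sigma}. Applying (Z2) to the irreducible blocks of $H+2\diag(\alpha)$ gives $d>0$ with $(H+2\diag(\alpha))d\ge0$, so $\alpha$ is at least the vector \eqref{ger}. This justifies the interpretation of $\sigma$ given above.

\subsection*{Optimal scaling as a function of the radius}

For $\rho\ge0$, consider the polytope
$$
P(\rho):=\{d\in\R^n;\ 0\le d\le\rho,\ Hd\le0\}.
$$
The condition $Hd\le0$ appears in \cite{Hla2015} as a property of an optimal scaling vector. The greatest element argument below is classical for complementarity problems with Z-matrices \cite{Cha1970,CotVei1972}.

\begin{proposition}\label{propSigma}
The polytope $P(\rho)$ has a greatest element $d(\rho)$. With $\gamma(\rho):=-Hd(\rho)\ge0$, the following holds.
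\begin{enumerate}[(i)]
\item The map $d$ is nondecreasing, positively homogeneous and Lipschitz continuous. If $d_i(\rho)<\rho_i$, then $\gamma_i(\rho)=0$.
\item The function $\gamma_i$ is nondecreasing in $\rho_j$ for every $j\ne i$.
\item We have $\sigma(\rho)=-\frac12d(\rho)^THd(\rho)$. For $\rho>0$, the infimum in \eqref{sigma} is attained at $\alpha_i(\rho):=\gamma_i(\rho)/(2\rho_i)$, and $\nabla\sigma(\rho)=\gamma(\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $P(\rho)$ is compact and contains $0$. Let $d,d'\in P(\rho)$ and $d'':=\max\{d,d'\}$. If $d''_i=d_i$, then $(Hd'')_i\le(Hd)_i\le0$ because $H$ is a Z-matrix. The case $d''_i=d'_i$ is the same, so $d''\in P(\rho)$. Hence the linear program of maximizing $\sum_id_i$ over $P(\rho)$ has a unique solution, and this solution is the greatest element.

(i) Monotonicity and homogeneity follow from the definition of $P(\rho)$. The solution of a uniquely solvable linear program is Lipschitz continuous in the right-hand side \cite{ManShi1987}. If both $d_i<\rho_i$ and $\gamma_i>0$, then $d_i$ could be increased within $P(\rho)$, which is impossible.

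(ii) Let $\rho\le\rho'$ and $\rho_i=\rho'_i$. We may assume $\gamma_i(\rho)>0$. Then $d_i(\rho)=\rho_i=d_i(\rho')$ by (i), and so
$$
\gamma_i(\rho')-\gamma_i(\rho)=-\sum_{j\ne i}h_{ij}\bigl(d_j(\rho')-d_j(\rho)\bigr)\ge0.
$$

(iii) Let $\rho>0$, and omit it from the notation. By (i) we have $2\alpha_id_i=\gamma_i$, that is, $(H+2\diag(\alpha))d=0$. Put $Z:=\{i;\ d_i=0\}$. For $i\in Z$ we have $\gamma_i=0$, whence $\alpha_i=0$ and $h_{ij}=0$ for all $j\notin Z$. Thus $H+2\diag(\alpha)$ is block diagonal, and the block outside $Z$ is positive semidefinite by (Z1). If the other block $H_{ZZ}$ were not positive semidefinite, (Z2) would give a nonzero $u\ge0$ supported on $Z$ with $Hu\le0$. Then $d+\eps u\in P(\rho)$ for small $\eps>0$, a contradiction. So $\alpha$ is feasible in \eqref{sigma}.

Every feasible $\alpha'$ satisfies
$$
\sum_i\alpha'_i\rho_i^2\ge\sum_i\alpha'_id_i^2\ge-\tfrac12d^THd=\tfrac12\gamma^Td=\tfrac12\gamma^T\rho=\sum_i\alpha_i\rho_i^2.
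$$
This proves optimality of $\alpha$ and the formula for $\sigma$. The formula extends to $\rho\ge0$, since $d$ is continuous and, by \eqref{sigma}, $\sigma(\rho)$ is the limit of $\sigma(\rho')$ as $\rho'>0$ decreases to $\rho$. Finally, for $\rho,\rho'>0$, optimality gives
$$
\sum_i\alpha_i(\rho')(\rho_i'^2-\rho_i^2)\le\sigma(\rho')-\sigma(\rho)\le\sum_i\alpha_i(\rho)(\rho_i'^2-\rho_i^2).
$$
As $\alpha(\cdot)$ is continuous, $\sigma$ is differentiable with partial derivatives $2\alpha_i\rho_i=\gamma_i$.
\end{proof}

Splitting the integration range at $a$ and $b$ shows that
\begin{align}\label{Lint}
L(a,b)=\int_0^1\min\{a/t,1\}\min\{b/t,1\}\dd t.
\end{align}
In particular,
\begin{align}\label{diagint}
\int_0^1\min\{s_i(x)/t,r_i\}^2\dd t=s_i(x)\bigl(2r_i-s_i(x)\bigr)=(\ol{x}_i-x_i)(x_i-\ul{x}_i).
\end{align}
If all $h_{ii}\le0$, then $d(\rho)=\rho$ and $\sigma(\rho)=-\frac12\rho^TH\rho$. This proves \eqref{closed}.

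\subsection*{Admissibility}

We show that the curvature of $-\psi^*$ at $x$ is at least that of the optimal $\alpha$BB perturbation for the largest sub-box with midpoint $x$. That sub-box has radius $s(x)$.

\begin{proof}[Proof of the first part of Theorem~\ref{thmMain}]
Write $\psi^*(x)=\Psi(s(x))$, where
$$
\Psi(s):=\int_0^1\sigma(\min\{s/t,r\})\dd t,\quad 0\le s\le r.
$$
This function is nonnegative and continuous. Near any $s>0$, the integrand equals $\sigma(r)$ for all small $t$, so it is Lipschitz in $s$ uniformly in $t$. It is differentiable at $s$ for all but finitely many $t$. We may thus differentiate under the integral sign. With $\lambda=1/t$, we obtain for $0<s<r$
\begin{align}\label{grad}
\frac{\partial\Psi}{\partial s_i}(s)=\Psi_i(s):=\int_1^{r_i/s_i}\gamma_i\bigl(\min\{\lambda s,r\}\bigr)\frac{\dd\lambda}{\lambda}.
\end{align}
The function $\Psi_i$ is locally Lipschitz on $0<s\le r$ and vanishes when $s_i=r_i$. Hence the functions $\sgn(x_i^c-x_i)\Psi_i(s(x))$ are locally Lipschitz in the interior of $\ix$. They are the partial derivatives of $\psi^*$ off the hyperplanes $x_j=x^c_j$, and by continuity on these hyperplanes too. So $\psi^*$ has a locally Lipschitz gradient in the interior of $\ix$.

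By Rademacher's theorem, the Hessian $M:=\nabla^2\Psi(s)$ exists and is symmetric for almost every $s$ with $0<s<r$. Fix such an $s$. By \eqref{grad} and Proposition~\ref{propSigma}(ii), $\Psi_i$ is nondecreasing in $s_j$ for $j\ne i$. Thus the off-diagonal entries of $M$ are nonnegative. Next, for a scalar $c$ near $1$, a substitution in \eqref{grad} yields
$$
\Psi_i(cs)=\int_c^{r_i/s_i}\gamma_i\bigl(\min\{\lambda s,r\}\bigr)\frac{\dd\lambda}{\lambda}.
$$
Differentiating at $c=1$, we get
$$
Ms=-\gamma(s)=-2\diag(\alpha(s))\,s.
$$
Therefore $-M-2\diag(\alpha(s))$ is a symmetric Z-matrix that annihilates the positive vector $s$. By (Z1), it is positive semidefinite.

The Hessian of $\psi^*$ is $DMD$ for a diagonal matrix $D$ with diagonal entries $\pm1$. Consequently,
$$
-\nabla^2\psi^*(x)\succeq2\diag\bigl(\alpha(s(x))\bigr)\succeq0\quad\text{for almost every }x\in\ix.
$$
For such $x$ and all $A\in\iH$, $v\in\R^n$, we have
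$$
v^T\bigl(A-\nabla^2\psi^*(x)\bigr)v\ge|v|^T\bigl(H+2\diag(\alpha(s(x)))\bigr)|v|\ge0.
$$
A function with a locally Lipschitz gradient and an almost everywhere positive semidefinite Hessian is convex, as one sees by mollification. Hence $-\psi^*$ and $f-\psi^*$ are convex in the interior of $\ix$, and by continuity on $\ix$.
\end{proof}

\subsection*{Optimality}

The lower bound uses admissibility only for quadratic $f$. That is, we only assume
\begin{align}\label{quad}
\psi\ge0,\quad\text{and}\quad\tfrac12x^TAx-\psi(x)\ \text{is convex on }\ix\text{ for every }A\in\iH.
\end{align}
If $a,b>0$ and $x-av,\,x+bv\in\ix$, then convexity of $\frac12x^TAx-\psi(x)$ gives
\begin{align}\label{split}
\psi(x)\ge\frac{b\,\psi(x-av)+a\,\psi(x+bv)}{a+b}-\frac{ab}2\,v^TAv.
\end{align}
We iterate this inequality along a path. Put
$$
q(v):=\max_{A\in\iH}\bigl(-\tfrac12v^TAv\bigr),\qquad t_k:=(1+\eps)^{-k},
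$$
where $0<\eps<\frac12$. Since $\eps t_k=(1+\eps)(t_k-t_{k+1})$, every bounded continuous function $F$ on $(0,1]$ satisfies
\begin{align}\label{riemann}
\lim_{\eps\to0}\sum_{k\ge0}\eps t_kF(t_k)=\int_0^1F(t)\dd t.
\end{align}

\begin{proposition}\label{propPath}
Let $\psi$ satisfy \eqref{quad}. Suppose that $x^{k+1}=x^k+\eps v^k$, and that $x^k$ and $x^k-v^k$ lie in $\ix$ for all $k\ge0$. Then
$$
\psi(x^0)\ge\sum_{k\ge0}\eps t_k\,q(v^k).
$$
\end{proposition}

\begin{proof}
Use \eqref{split} with $a=1$, $b=\eps$, and drop the nonnegative term containing $\psi(x^k-v^k)$. After multiplying by $t_k$, we get
$$
t_k\psi(x^k)\ge t_{k+1}\psi(x^{k+1})+\eps t_k\,q(v^k).
$$
Sum over $k$ and use $\psi\ge0$ again. The series converges because the vectors $v^k$ are bounded.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thmMain}]
Let $\iH$ be centered and let $\psi$ satisfy \eqref{quad}. We have $DHD\in\iH$ for every diagonal $D$ with diagonal entries $\pm1$, and so $q(v)=-\frac12|v|^TH|v|$.

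Fix $x\in\ix$, write $s:=s(x)$, and put
$$
d^k:=(1-\eps)\,d\bigl(\min\{s/t_k,r\}\bigr).
$$
By Proposition~\ref{propSigma}(i),
\begin{align}\label{growth}
d^0\le s,\qquad d^{k+1}\le(1+\eps)d^k,\qquad d^k\le(1-\eps)r.
\end{align}
Starting from $x^0:=x$, we move each coordinate toward its midpoint. That is, we put $v^k_i:=d^k_i$ if $x^k_i\le x^c_i$ and $v^k_i:=-d^k_i$ otherwise, and $x^{k+1}:=x^k+\eps v^k$.

We claim that $s(x^k)\ge d^k$ for all $k$. This holds for $k=0$; assume it for $k$. If the $i$th coordinate does not cross $x_i^c$ in step $k$, then
$$
s_i(x^{k+1})=s_i(x^k)+\eps d_i^k\ge(1+\eps)d^k_i.
$$
If it does cross, it lands within $\eps r_i$ of $x^c_i$, so $s_i(x^{k+1})\ge(1-\eps)r_i$. In both cases, \eqref{growth} completes the induction.

The claim implies $x^k,\,x^k-v^k\in\ix$. Propositions~\ref{propPath} and~\ref{propSigma}(iii) now give
$$
\psi(x)\ge(1-\eps)^2\sum_{k\ge0}\eps t_k\,\sigma\bigl(\min\{s/t_k,r\}\bigr).
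$$
By \eqref{riemann}, the right-hand side tends to $\psi^*(x)$ as $\eps\to0$.
\end{proof}

\subsection*{Other forms of underestimators}

One might hope to do better by letting the underestimator at $x$ depend in some nonlinear way on $f(x)$, $\nabla f(x)$, $\nabla^2f(x)$ and so on. The next result shows that this does not help for any single function $f$.

\begin{proposition}\label{propLocal}
Let $\iH$ be centered, with all intervals of positive width. Let $\mathcal F$ be the set of $C^2$ functions on $\ix$ whose Hessians stay in the interior of $\iH$. Suppose that a convex underestimator $g_f$ is assigned to every $f\in\mathcal F$ in such a way that $g_f(x)=g_{\tilde f}(x)$ whenever $f$ and $\tilde f$ coincide in a neighborhood of $x$. Then $g_f\le f-\psi^*$ for every $f\in\mathcal F$.
\end{proposition}

\begin{proof}
Put $\psi(x):=\inf_{f\in\mathcal F}(f(x)-g_f(x))\ge0$. By the preceding proof, it suffices to verify \eqref{quad}. Since pointwise limits of convex functions are convex, we may take $A$ in the interior of $\iH$. Write $Q_0(z):=\frac12z^TAz$.

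Let $x=\theta x'+(1-\theta)x''$ with $0<\theta<1$ and distinct $x',x''\in\ix$, and let $f\in\mathcal F$. Let $Q$ be the quadratic function with Hessian $A$ that has the same value and gradient at $x$ as $f$. Fix a smooth $\eta:\R\to[0,1]$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. For small $\delta>0$, define
$$
\chi(z):=\eta\Bigl(\frac{\ln\|z-x\|}{\ln\delta}\Bigr),\quad\chi(x):=1,\qquad\tilde f:=Q+\chi\cdot(f-Q).
$$
Then $\tilde f(z)=f(z)$ for $\|z-x\|\le\delta^2$, and $\tilde f(z)=Q(z)$ for $\|z-x\|\ge\delta$.

The derivatives of $\chi$ of order $m=1,2$ are $O(\|z-x\|^{-m}/|\ln\delta|)$. Moreover, $f-Q=O(\|z-x\|^2)$ and $\nabla(f-Q)=O(\|z-x\|)$. Hence, uniformly on $\ix$,
$$
\nabla^2\tilde f=(1-\chi)A+\chi\nabla^2f+O(1/|\ln\delta|).
$$
The convex hull of $A$ and the Hessians of $f$ is a compact subset of the interior of $\iH$. So, for small $\delta$, we have $\tilde f\in\mathcal F$, and $\tilde f=Q$ at $x'$ and $x''$. Convexity of $g_{\tilde f}$ and the definition of $\psi$ yield
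$$
Q(x)-(f-g_f)(x)=g_f(x)=g_{\tilde f}(x)\le\theta(Q-\psi)(x')+(1-\theta)(Q-\psi)(x'').
$$
As $Q-Q_0$ is affine, the inequality between the outer terms also holds with $Q_0$ in place of $Q$. Taking the supremum over $f$ shows that $Q_0-\psi$ is convex.
\end{proof}

Even the convex envelope, which uses all values of $f$, can guarantee at most a logarithmic improvement on $\psi^*$.

\begin{proposition}\label{propEnv}
Let $\iH$ be centered, let $x$ be an interior point of $\ix$, and put $m:=\min_is_i(x)/r_i$. There is a quadratic function $f$ with Hessian in $\iH$ such that every convex underestimator $g$ of $f$ on $\ix$ satisfies
$$
f(x)-g(x)\ge\frac{\psi^*(x)}{1+\ln(1/m)}.
$$
\end{proposition}

\begin{proof}
Write $\rho^t:=\min\{s(x)/t,r\}$, and let $E$ be the maximum of $t\sigma(\rho^t)$ over $t\in[m,1]$. Since $\rho^t=r$ for $t\le m$, we have
$$
\psi^*(x)\le E+\int_m^1\frac Et\dd t=E\bigl(1+\ln(1/m)\bigr).
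$$
Take a maximizing $t$ and put $v:=Dd(\rho^t)$, where $D$ is diagonal with $D_{ii}=1$ if $x_i\le x_i^c$ and $D_{ii}=-1$ otherwise. Then $x-tv$ and $x+v$ lie in $\ix$. Let $A:=DHD$ and $f(z):=\frac12z^TAz$. Inequality \eqref{split} for $\psi=f-g$, $a=t$, $b=1$ gives $f(x)-g(x)\ge t\sigma(\rho^t)=E$.
\end{proof}

\subsection*{Evaluation of $\psi^*$}

Fix $s:=s(x)$. Indices with $s_i=0$ have $d_i=0$ throughout the integral and can be deleted, so assume $s>0$. With $\rho(\lambda):=\min\{\lambda s,r\}$, we have
$$
\psi^*(x)=\int_1^\infty\sigma(\rho(\lambda))\,\lambda^{-2}\dd\lambda.
$$
Algorithm~\ref{alg} traces the piecewise affine path $d(\rho(\lambda))$ from $\lambda=0$. It maintains the set $C$ of indices for which $\rho_i(\lambda)$ has reached $r_i$, and a set $J$ of rows in which $Hd\le0$ is kept as an equation. Its steps at $\lambda=0$ are those of Chandrasekaran's method \cite{Cha1970}, and they resemble the second local improvement method of \cite{Hla2015}.

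\begin{algorithm}[ht]
\caption{(The path of optimal scaling vectors)}\label{alg}
\begin{algorithmic}[1]
\STATE Put $\lambda:=0$, $C:=\emptyset$, $J:=\emptyset$;
\WHILE{$\lambda<\infty$}
\STATE for $i\notin J$, put $(p_i,u_i):=(r_i,0)$ if $i\in C$, and $(p_i,u_i):=(0,s_i)$ otherwise;
\STATE compute $p_J,u_J$ from $(Hp)_J=(Hu)_J=0$;
\STATE let $\mu$ be the least of the following values, or $\infty$ if there is none:\\
\quad(a) $r_i/s_i$, for $i\notin C$,\\
\quad(b) $-(Hp)_i/(Hu)_i$, for $i\notin C\cup J$ with $(Hu)_i>0$,\\
\quad(c) $(r_i-p_i)/u_i$, for $i\in C\cap J$ with $u_i>0$;
\STATE output $(\lambda,\mu,p,u)$;
\STATE if $\mu<\infty$, choose one value attaining $\mu$; according to its type, (a) add $i$ to $C$, (b) add $i$ to $J$, or (c) remove $i$ from $J$;
\STATE put $\lambda:=\mu$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{propAlg}
Algorithm~\ref{alg} makes at most $3n+1$ iterations, and each output satisfies $d(\rho(\nu))=p+\nu u$ for all finite $\nu\in[\lambda,\mu]$. The value $\psi^*(x)$, and its gradient at an interior point, can be computed with $O(n^3)$ arithmetic operations and $O(n)$ logarithms.
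\end{proposition}

\begin{proof}
We show by induction that after line 4,
\begin{itemize}
\item $H_{JJ}$ is positive definite, $p+\lambda u\in P(\rho(\lambda))$, and $u\le s$;
\item $\lambda s_i\ge r_i$ for $i\in C$, and $\lambda s_i\le r_i$ for $i\notin C$.
\end{itemize}
This holds initially. Assume it in some iteration, and let $K$ be the complement of $J$. Then $\mu\ge\lambda$, and $p,u\ge0$ by (Z3).

By (a), the map $\rho$ is affine on $[\lambda,\mu]$. We check that $d:=p+\nu u$ stays in $P(\rho(\nu))$ on this interval. For $i\in J$, only the bound $d_i\le\rho_i(\nu)$ is in question. It persists by $u_i\le s_i$ if $i\notin C$, and by (c) if $i\in C$. For $i\in K$, only $(Hd)_i\le0$ is in question. It persists by (b) if $i\notin C$. If $i\in C$, it persists because $u_i=0$ implies $(Hu)_i\le0$.

Any $d'\in P(\rho(\nu))$ satisfies $d'_K\le\rho_K(\nu)=d_K$ and
$$
H_{JJ}d'_J\le-H_{JK}d'_K\le-H_{JK}d_K=H_{JJ}d_J.
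$$
By (Z3), $d'\le d$. Hence $d=d(\rho(\nu))$.

Now consider the update. Only type (b) enlarges $J$. The Schur complement $S:=H_{KK}-H_{KJ}H_{JJ}^{-1}H_{JK}$ is a Z-matrix by (Z3), so in this case
$$
0<(Hu)_i=(Su_K)_i\le S_{ii}s_i.
$$
Thus $S_{ii}>0$, and the enlarged principal submatrix is positive definite. For each type of update, the old vector $p+\mu u$ satisfies the linear system that determines the new vector $p'+\mu u'$. The two are therefore equal, and feasibility is preserved. The conditions on $C$ are preserved by (a).

It remains to check $u'\le s$. If $\mu>0$, this follows from $\mu u'\le p'+\mu u'\le\mu s$. If $\mu=0$, then $C$ is still empty and the update has type (b). With $J':=J\cup\{i\}$, the vector $u-u'$ vanishes outside $J'$, and $H_{J'J'}(u-u')_{J'}=(Hu)_{J'}\ge0$. Hence $u'\le u\le s$. This completes the induction.

An index enters $J$ only before it enters $C$, and leaves $J$ only afterwards. So there are at most $3n$ updates. Each iteration costs $O(n^2)$ operations if $H_{JJ}^{-1}$ is updated by bordering. With $a:=\max\{\lambda,1\}$ and $b:=\max\{\mu,1\}$, an output contributes
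$$
-\tfrac12\,p^THp\,\Bigl(\frac1a-\frac1b\Bigr)-p^THu\,\ln\frac ba-\tfrac12\,u^THu\,(b-a)
$$
to $\psi^*(x)$. In the last output $u=0$, and only the first term is present. The gradient is obtained in the same way from \eqref{grad}, since $\gamma(\rho(\nu))=-H(p+\nu u)$.
\end{proof}

\subsection*{Comparison with the quadratic term}

By \eqref{sigma} and \eqref{diagint}, every vector $\alpha$ given by \eqref{ger} satisfies
$$
\psi^*(x)\le\sum_{i=1}^n\alpha_i(\ol{x}_i-x_i)(x_i-\ul{x}_i),\quad\forall x\in\ix.
$$
Thus $f-\psi^*$ dominates \eqref{abb} for all scaling vectors at once, whether or not $\iH$ is centered. At the midpoint we have $\psi^*(x^c)=\sigma(r)$. So the maximum separation distance equals that of the optimally scaled $\alpha$BB method, and by Proposition~\ref{propEnv} no method can guarantee less for centered $\iH$. The gain occurs away from the midpoint, and it can be large.

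\begin{example}
Let $c>0$ and
$$
f(x)=x_1\bigl(c+\tfrac12x_2^2\bigr),\quad x\in[0,2]\times[-1,1].
$$
The minimum of $f$ is $0$. The tightest interval Hessian and its point matrix are
$$
\iH=\begin{pmatrix}0&[-1,1]\\ [-1,1]&[0,2]\end{pmatrix},\qquad
H=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.
$$
Every vector \eqref{ger} satisfies $4\alpha_1\alpha_2=1$. The maximum separation distance is minimized by $\alpha=(\frac12,\frac12)$, for which \eqref{abb} equals $-\frac12$ at the origin. For an arbitrary scaling vector, the value of \eqref{abb} on the line $x_2=0$ is
$$
cx_1-\alpha_1x_1(2-x_1)-\alpha_2\le cx_1-\sqrt{x_1(2-x_1)}.
$$
Minimizing the right-hand side shows that no scaling gives a lower bound better than $c-\sqrt{c^2+1}$, which is about $-1/(2c)$ for large $c$.

On the other hand, $\psi^*(x)=L(s_1,s_2)\le L(s_1,1)$, so
$$
f(x)-\psi^*(x)\ge s_1(c-1+\ln s_1)\ge-e^{-c},
$$
with equality at $x=(e^{-c},0)$. The error of the lower bound is thus exponentially small in $c$. For $c=10$ it is below $0.00005$, while every scaling vector leaves an error above $0.049$.
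\end{example}

The mean separation distance of \eqref{abb} over $\ix$ is $\frac23\sum_i\alpha_ir_i^2$. Its best value over all scaling vectors is therefore $\frac23\sigma(r)$. The next result shows that $\psi^*$ improves on this by a factor that can approach, but not exceed, $(n+2)/3$.

\begin{proposition}
The mean value of $\psi^*$ over $\ix$ is at least $\frac2{n+2}\sigma(r)$. For every $n$, the constant $\frac{2}{n+2}$ is best possible.
\end{proposition}

\begin{proof}
After an affine change of variables, $\ix=[-1,1]^n$. Let $m:=1-\|x\|_\infty$. The function $\sigma$ is nondecreasing and homogeneous of degree two, so
$$
\psi^*(x)\ge\sigma(r)\int_0^1\min\{m/t,1\}^2\dd t=\sigma(r)\bigl(1-\|x\|_\infty^2\bigr).
$$
The mean value of $1-\|x\|^2_\infty$ is $2/(n+2)$.

For sharpness, let $0<\delta<1$ and $H:=(n-\delta)I-\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Then $d(r)=r=\mathbf 1$ and $\sigma(r)=\delta n/2$. For $d=d(\rho)$, the condition $Hd\le0$ gives
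$$
(n-\delta)\max_id_i\le\sum_id_i\le(n-1)\max_id_i+\min_i\rho_i,
$$
whence $\max_id_i\le\min_i\rho_i/(1-\delta)$. Since $H\succeq-\delta I$, we get
$$
\sigma(\rho)\le\frac\delta2\sum_id_i^2\le\frac{\sigma(r)}{(1-\delta)^2}\min_i\rho_i^2.
$$
Hence $\psi^*(x)\le(1-\delta)^{-2}\sigma(r)(1-\|x\|_\infty^2)$. Let $\delta\to0$.
\end{proof}

\subsection*{Non-centered interval matrices}

The matrix $H$ ignores the signs of the off-diagonal intervals. For a general $\iH$, a least admissible term still exists, because a pointwise supremum of convex functions is convex. However, it is NP-hard to evaluate. Indeed, let $\iH$ consist of the adjacency matrix $A$ of a graph, and let $\ix=[-1,1]^n$. The least term is the difference between $\frac12x^TAx$ and its convex envelope. By symmetry, its value at $0$ is $-\min_{x\in\ix}\frac12x^TAx$, which is twice the size of a maximum cut minus the number of edges.

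Under a sign condition, there is again a closed formula. Let $h^c_{ij}$ and $h^\Delta_{ij}$ be the midpoint and the radius of $[\ul{h}_{ij},\ol{h}_{ij}]$, and put $e_{ij}:=\sgn h^c_{ij}$. Call $\iH$ \emph{balanced} if all $h^c_{ij}$, $i\ne j$, can be made nonpositive by changing the signs of some variables. This always holds for $n=2$ and for tridiagonal matrices, and more generally when the nonzero off-diagonal midpoints form a forest. We treat the midpoints by McCormick's envelope \cite{McC1976}, as in the non-diagonal $\alpha$BB method \cite{SkjWes2012}, and the radii by \eqref{closed}. Without loss of generality, we normalize the box.

\begin{theorem}\label{thmSigned}
Let $\ix=[-1,1]^n$, let $\ul{h}_{ii}\le0$ for all $i$, and write $s_i:=1-|x_i|$. The function
\begin{align*}
\psi^\circ(x):={}&-\frac12\sum_{i}\ul{h}_{ii}(1-x_i^2)+\sum_{i<j}h^\Delta_{ij}\,L(s_i,s_j)\\
&+\sum_{i<j}|h^c_{ij}|\bigl(1+e_{ij}x_ix_j-|x_i+e_{ij}x_j|\bigr)
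\end{align*}
is admissible for $\iH$. If $\iH$ is balanced, then every admissible $\psi$ satisfies $\psi\ge\psi^\circ$ on $\ix$.
\end{theorem}

\begin{proof}
All summands are nonnegative on $\ix$. Let $\psi_0$ denote the first line of the formula. Then
$$
f-\psi^\circ=\Bigl(f-\sum_{i<j}h^c_{ij}x_ix_j-\psi_0\Bigr)+\sum_{i<j}|h^c_{ij}|\bigl(|x_i+e_{ij}x_j|-1\bigr).
$$
The first part is convex by Theorem~\ref{thmMain} and \eqref{closed}, applied with the off-diagonal intervals $[-h^\Delta_{ij},h^\Delta_{ij}]$. The second part is convex as well. So $\psi^\circ$ is admissible.

The formula is invariant under sign changes of the variables. For the lower bound we may thus assume $h^c_{ij}\le0$ for all $i\ne j$. Then
\begin{align}\label{qsigned}
q(v)=-\frac12\sum_i\ul{h}_{ii}v_i^2+\sum_{i<j}h^\Delta_{ij}|v_iv_j|+\sum_{i<j}|h^c_{ij}|\,v_iv_j.
\end{align}
We construct one path that is extremal for all these terms at once. Fix $x^0=x\in\ix$ and write $x_i=z_i(1-s_i)$ with $z_i=\pm1$. Define $k_i$ by $t_{k_i+1}<s_i\le t_{k_i}$, with $k_i:=\infty$ if $s_i=0$. Put $x^{k+1}:=x^k+\eps v^k$, where
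$$
v^k_i:=\begin{cases}-z_is_i/t_k&\text{if }k<k_i,\\(-1)^k(1-2\eps)&\text{if }k\ge k_i.\end{cases}
$$
By induction, $x^k_i=z_i(1-s_i/t_k)$ for $k\le k_i$. Hence $x_i^k-v_i^k=z_i$ for $k<k_i$, and $|x_i^{k_i}|<\eps$. From then on the steps alternate, so $|x^k_i|\le2\eps$ and $|x^k_i-v^k_i|\le1$ for $k\ge k_i$. Thus Proposition~\ref{propPath} applies.

We have $|v^k_i|=\min\{s_i/t_k,1\}+O(\eps)$ uniformly in $k$. By \eqref{Lint} and \eqref{riemann},
\begin{align}\label{limAbs}
\lim_{\eps\to0}\sum_{k\ge0}\eps t_k|v_i^kv_j^k|=L(s_i,s_j),
\end{align}
which equals $1-x_i^2$ for $i=j$.

For the sum without absolute values, let $0<s_i\le s_j$, so that $k_j\le k_i$. The terms with $k<k_j$ contribute, in the limit,
$$
z_iz_js_is_j\int_{s_j}^1t^{-2}\dd t=z_iz_js_i(1-s_j).
$$
The terms with $k_j\le k<k_i$ alternate in sign and have the constant modulus $\eps s_i(1-2\eps)$, so their sum tends to $0$. The sum of the terms with $k\ge k_i$ tends to $s_i$. Therefore
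\begin{align}\label{limSigned}
\lim_{\eps\to0}\sum_{k\ge0}\eps t_kv_i^kv_j^k=s_i+z_iz_js_i(1-s_j)=1-x_ix_j-|x_i-x_j|.
\end{align}
The last two expressions both equal $s_i(2-s_j)$ if $z_i=z_j$, and $s_is_j$ otherwise. For $s_i=0$, all expressions in \eqref{limSigned} vanish.

Inserting \eqref{qsigned}, \eqref{limAbs} and \eqref{limSigned} into Proposition~\ref{propPath} gives $\psi(x)\ge\psi^\circ(x)$.
\end{proof}

\section{Conclusion}

We determined the best relaxation term that can be built from the data of the scaled Gerschgorin method. It is the average \eqref{psi} of optimal separation distances over a one-parameter family of boxes. It has no parameter to tune, it is optimal at every point, and it can be evaluated in cubic time. An optimally scaled quadratic term attains the optimum at the midpoint of the box, but may be far from it elsewhere.

For non-centered interval matrices, we found the optimal term in the balanced case with nonpositive diagonal lower bounds. Without balance the problem is NP-hard, and the balanced case with an arbitrary diagonal remains open. We have not tested the new underestimators in a branch \& bound code. An implementation has to take into account that the gradient \eqref{grad} may grow logarithmically near the boundary of the box.

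\end{document}
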